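\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}

\def\eps{\varepsilon}
\def\p{\varphi}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\def\miss{\mathrm{miss}}
\def\hit{\mathrm{hit}}
\newcommand{\claim}[1]{\textit{\textbf{Claim #1 :}}}
\newcommand{\step}[1]{\textbf{\textsc{#1. }}}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}

\begin{document}

\title{Greedy link building is essentially the best way\\ to optimize PageRank on a budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex plus 0.5ex minus 0.2ex}

\begin{abstract}
\noindent The PageRank of a webpage can be maximized in polynomial time when any subset of a given set of links may be activated. Much less is known when links have to be paid for. The basic case is Link Building, in which one chooses $k$ pages that will point to a target page. A greedy algorithm reaches a fraction $(1-1/e)(2c-c^2)$ of the optimum, where $c$ is the zapping probability, while the known hardness results did not exclude a polynomial time approximation scheme.

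We show that each of the two factors of this guarantee is essentially optimal as $c \to 0$. Unless $\mathrm{P}=\mathrm{NP}$, the best ratio achievable in polynomial time is $c^{1-o(1)}$, even if the budget may be exceeded by any constant factor, and it tends to $1-1/e$ when returns to the target are negligible. Without zapping, not even the ratio $2^{-n^{1/3}}$ is achievable on $n$ nodes. These results follow from one theorem, which we derive from the Unique Games Theorem: choosing $k$ nodes to intercept a Markov chain has the same approximation threshold $1-1/e$ as general maximum coverage. As a by-product, the $1-1/e$ guarantee of Kempe, Kleinberg and Tardos for influence maximization in the linear threshold model is optimal.
\end{abstract}

\section*{Introduction}

The \textit{PageRank} of a webpage is the frequency with which a random surfer visits it \cite{BP}. Since search engines use it to order their results, a webmaster wants to know which links would raise it most. In the \textit{PageRank Optimization} problem (PRO), some edges of a digraph are \textit{free}, and one activates a subset of them so as to maximize the PageRank of a target node. Cs\'aji, Jungers and Blondel solved PRO in polynomial time by writing it as a Markov decision process, and they showed that it becomes NP-hard when pairs of free edges exclude each other \cite{CJB} (see also \cite{FABG}). Hollanders, Delvenne and Jungers then asked which features of an instance govern its difficulty \cite{HDJ}. They pointed to the constraints that tie free edges together, and they showed that Policy Iteration is fast when the free edges leave the target and at most one other node.

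The simplest constraint that ties free edges together is a budget. If the free edges are those that \textit{enter} the target, and at most $k$ of them may be activated, we obtain the \textit{Link Building} problem (LB). Olsen proved that LB is NP-hard and W[1]-hard, and that it has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \cite{Olsen}. Olsen, Viglas and Zvedeniouk gave a greedy algorithm that reaches a fraction
\begin{equation} \label{greedy}
	(1-1/e)\,(2c-c^2)
\end{equation}
of the optimal PageRank, where $c$ is the probability that the surfer restarts from a random page \cite{OVZ}. These results leave room for any answer between (\ref{greedy}) and a ratio arbitrarily close to $1$.

The factor $1-1/e$ appears because LB contains a coverage problem: the chosen nodes should meet as many trajectories of the surfer as possible. For arbitrary set systems, Feige showed that this factor is optimal \cite{Feige}. His theorem does not apply to a surfer, who forgets where he comes from each time he enters a node. This lack of memory can really help. For instance, meeting \textit{all} the trajectories with few nodes is only a minimum cut problem. The same obstacle is well known in influence maximization, where Kempe, Kleinberg and Tardos obtained the ratio $1-1/e$ in two models \cite{KKT}. Feige's theorem shows that it is optimal for independent cascades. The linear threshold model is governed by a random walk, and the strongest hardness result that we know of for it is the APX-hardness proved by Schoenebeck and Tao \cite{ST}.

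In this work, we show that the lack of memory does not improve the worst-case ratio. It is NP-hard to tell a Markov chain that is almost surely intercepted by $k$ nodes from one that avoids every set $S$ with probability at least about $e^{-|S|/k}$. We deduce that neither factor in (\ref{greedy}) can be substantially improved when $c$ is small, and that $1-1/e$ is the exact threshold for the linear threshold model. For every fixed $c$, including the usual value $0.15$, we also exclude an approximation scheme, but we do not determine the best constant.

Our reduction starts from Unique Games. Their hardness was conjectured by Khot \cite{Khot} and is proved in the recent preprint \cite{UGT}, on which all our theorems except Theorem \ref{ptas} rely. We use the framework of Khot, Kindler, Mossel and O'Donnell \cite{KKMO} and the invariance principle \cite{MOO}. Gadgets in which coordinates are shifted along the edges were used by Svensson \cite{Svensson} and Lee \cite{Lee} for problems where every path of some kind must be cut. Here we need a sharp bound on the \textit{probability} of the uncut paths. The new ingredient is an inequality (Claim 4 below) showing that, on a suitable time scale, our highly irreversible chain is as hard to intercept as a reversible one.

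Section 1 defines the problems and states the two results that we import. Section 2 proves the interception theorem, and Section 3 transfers it to LB. Section 4 treats three particular cases: negligible returns, fixed zapping and the linear threshold model.

\section{Definitions} \label{defs}

\textbf{Link Building. }
We are given an unweighted simple digraph on $n$ nodes, each with at least one outgoing edge, a target node $v$ and a budget $k$. At each time step, the surfer \textit{zaps} to a uniformly random node with probability $c$, and otherwise follows a uniformly random outgoing edge. The rational number $c \in [0,1)$ is fixed. If $c=0$, we require $v$ to be reachable from every node. A solution is a set $S$ of at most $k$ nodes other than $v$ that do not yet point to $v$. Each $u \in S$ receives the \textit{backlink} $(u,v)$, and we maximize the resulting stationary probability $\pi(S)$ of $v$. An algorithm has \textit{ratio} $r$ if it always reaches $r$ times the optimum.

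The PageRank $\pi(S)$ is the inverse of the mean return time to $v$. For $c>0$, let $h_u$ be the probability of reaching $v$ from $u$ before zapping, with $h_v=1$, and let $Q$ be the probability of returning from $v$ to $v$ before zapping. Counting the visits to $v$ between two zaps gives
\begin{equation} \label{formula}
	\pi(S) = \frac{c}{n} \cdot \frac{\sum_u h_u}{1-Q}.
\end{equation}

\textbf{Walk Interception. }
An instance of \textit{Walk Interception} (WI) consists of a budget $k$ and a Markov chain, with an initial distribution, on a finite set of nodes and one absorbing \textit{exit} that is reachable from every node. All probabilities are multiples of $1/D$, where $D$ is given in unary. The \textit{walk} is the sequence of nodes visited before the exit. For a set $S$ of nodes, $\miss(S)$ is the probability that the walk avoids $S$. The goal is to maximize $1-\miss(S)$ subject to $|S| \leq k$.

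\textbf{Unique Games. }
A \textit{unique game} is a regular loopless multigraph on a vertex set $W$, with a permutation $\rho_e$ of $[R]=\{1,\dots,R\}$ on each oriented edge $e$. Opposite orientations carry inverse permutations. A labeling $\lambda : W \to [R]$ \textit{satisfies} $e=(w,w')$ if $\rho_e(\lambda(w))=\lambda(w')$. The \textit{value} of the game is the largest fraction of edges that a labeling can satisfy.

\begin{fact}[Unique Games Theorem \cite{UGT}] \label{ug}
For every $\eta \in (0,1/2)$, there are an integer $R$ and a polynomial time reduction from 3SAT to unique games that maps satisfiable formulas to games of value at least $1-\eta$ (Yes case) and the others to games of value at most $\eta$ (No case).
\end{fact}

Asking for an unweighted regular graph is a standard normalization.\footnote{Round the weights to multiplicities, replace each vertex by as many copies as its degree, spread each constraint evenly over the pairs of copies, and repair the rounding errors with a negligible fraction of arbitrary constraints.} Note that $R \geq 1/\eta$, since a random labeling satisfies a fraction $1/R$ of the edges on average.

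\textbf{Degrees and influences. }
A function on a finite product probability space has \textit{degree} at most $d$ if it is a sum of functions of at most $d$ coordinates each. The \textit{influence} of a coordinate is the expected variance of the function when all other coordinates are fixed. It is a convex function of the function. The influences of a function $g$ of degree at most $d$ sum to at most $d\,\E g^2$. Throughout, $\|\cdot\|$ is the $L^2$ norm for the probability measure at hand.

\begin{fact}[Invariance principle and Gaussian hypercontractivity \cite{MOO,OD}] \label{inv}
Let $g$ be a real function on a product of finite probability spaces whose atoms all have probability at least $\alpha$. Suppose that $g$ has degree at most $d$, norm at most $1$ and influences at most $\tau$. Then there is a random variable $\tilde g$ with $\E \tilde g^4 \leq 9^d \|g\|^4$ such that, for every smooth $\psi$,
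\[
	|\E\psi(g)-\E\psi(\tilde g)| \leq \kappa(d,\alpha)\, \sqrt{\tau}\, \sup|\psi'''|,
\]
where $\kappa(d,\alpha)$ does not depend on the number of coordinates.
\end{fact}

\textbf{Remarks.}
\begin{enumerate}
	\item A backlink from a node of out-degree $m$ diverts the surfer with probability $1/(m+1)$, and otherwise leaves the law of his move unchanged. We may therefore assume that he follows the same trajectory with and without backlinks, until he takes one.
	\item Both $1-\miss(S)$ and $\sum_u h_u$ are monotone submodular functions of $S$, so the greedy algorithm maximizes them with ratio $1-1/e$ \cite{NWF}. Together with (\ref{formula}) and $0 \leq Q \leq (1-c)^2$, this is how (\ref{greedy}) is obtained in \cite{OVZ}.
\end{enumerate}

\section{Intercepting a random walk} \label{main}

In this section, we show that the greedy ratio is optimal for WI, simultaneously for all sizes of $S$.

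\begin{thm} \label{wi}
For every $\eps \in (0,1/2)$, there is a constant $T$ such that it is NP-hard to distinguish the following two cases for an instance of WI:
\begin{itemize}
	\item[] \emph{(Yes)} some set $S$ of $k$ nodes has $\miss(S) \leq \eps$;
	\item[] \emph{(No)} every set $S$ of nodes has $\miss(S) \geq e^{-|S|/k}-\eps$.
\end{itemize}
This holds even if the walk has expected length at most $T$ and repeats a node with probability at most $\eps$.
\end{thm}

Let us first describe the idea. The walker moves on the unique game and carries one cyclic clock per label. The clocks tick rarely, and the walk lasts slightly more than one revolution. A good labeling lets us follow one clock along the walk and stop the walker when that clock leaves $0$. Without such a labeling, every slowly varying quantity depends little on each single clock, so that ticks do not make it jump. Only the moves in the game can make it jump, and these moves are reversible. We will see that hits are then no more efficient than the points of a Poisson process.

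\begin{proof}
We build the walk, treat the Yes case in Claim 1, and treat the No case in Claims 2 to 5.

\step{The constants}
Let $\beta \leq \eps/3$ be the inverse of an integer, and set
\[
	K=\frac{16}{\beta^3}, \quad K'=(1+\beta)K, \quad C=\frac{8}{\beta^2}, \quad
	\delta=\frac{\beta}{K'(1+2C/\beta)}, \quad q=\left\lceil \frac{9Ce^{2C}}{\delta} \right\rceil, \quad \gamma=\frac1q.
\]
Let $I=64q^3CK^2$ and $d_1=1$. For $i=1,\dots,I$, define a time scale $t_i$ and the next degree $d_{i+1}$ by
\[
	1/t_i = 512 \cdot 9^{d_i} d_i^2 q^6 C^4, \qquad d_{i+1}=48q^2CK^2/t_i.
\]
Finally, let $L=d_{I+1}$ and $p=1/L$. Observe that $t_i \leq \gamma \leq \delta$, that $t_iL$ is an integer larger than $q$, and that $p \leq \beta/4$. We start from a game given by Fact \ref{ug}, where $\eta$ is chosen last and is small enough in terms of all these constants.

\step{The walk}
A \textit{position} is a pair $(w,x)$ in $\Omega=W \times \Z_K^R$, a set that we equip with the uniform measure. A permutation acts on vectors by $(\rho x)_{\rho(i)}=x_i$. We use two random operations on positions.
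\begin{itemize}
	\item A \textit{clock update} draws $z$ uniformly in $[L]^R$ and adds $1$ to each $x_i$ for which $z_i=1$. We then say that clock $i$ \textit{ticks}. Let $A$ be the corresponding averaging operator on functions on $\Omega$.
	\item A \textit{move} draws a uniform edge $e=(w,w')$ leaving $w$ and goes to $(w',\rho_e x)$. Let $M_0$ be its averaging operator, and let $M=M_0^2$.
\end{itemize}
A \textit{step} is a clock update followed by two moves, and its operator is $P=AM$. All these operations preserve the uniform measure. We write $X_0,X_1,\dots$ for the chain of positions obtained by making steps from a uniform $X_0$, and $z^{s}$ for the vector drawn in the step that leaves $X_s$.

The walk starts from a uniform position and goes through \textit{phases} $\ell=1,\dots,K'$. In each round, with probability $p$, it passes to the next phase without changing its position, or to the exit if $\ell=K'$. Otherwise it makes a step. A step made in phase $\ell$ from $(w,x)$ with the vector $z$ \textit{visits the node} $(\ell,w,x,z)$. There are $K'|\Omega|L^R$ nodes, and we set
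\[
	k=K'|\Omega|L^R \cdot p/K.
\]
The visited nodes form a Markov chain. Since the game is regular, its probabilities have a common denominator of polynomial size. We have thus built an instance of WI in polynomial time.

The number of steps has mean at most $T=K'L$ and second moment at most $2T^2$. Each step draws a fresh $z$, so the probability of repeating a node is at most $2T^2L^{-R}$. This is less than $\eps$ because $R \geq 1/\eta$.

\claim{1} \textit{In the Yes case, some set of $k$ nodes has $\miss(S) \leq \eps$.}

Take a labeling $\lambda$ of value at least $1-\eta$. Let $S$ consist of the $k$ nodes with $x_{\lambda(w)}=0$ and $z_{\lambda(w)}=1$. Follow the clock that initially has index $\lambda(w)$, as the moves permute the indices. Its numbers of ticks in the different phases are independent geometric variables, of mean $1-p$ and variance at most $2$. Their sum has mean at least $(1+\beta/2)K$ and variance at most $4K$. By Chebyshev's inequality, it is smaller than $K$ with probability at most $16/(\beta^2K)=\beta$. Moreover, the walk uses an unsatisfied edge with probability at most $2\eta T \leq \beta$. Outside these two events, the clock has index $\lambda(w)$ at every vertex $w$ of the walk, and one of its ticks starts from $0$. The node visited at that step is in $S$.

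\step{The No case}
From now on, the game has value at most $\eta$. For a function $g$ on $\Omega$, expand each $g(w,\cdot)$ in the characters of $\Z_K^R$. Let $g^{=m}$ be the part made of the characters that involve exactly $m$ coordinates, and let $g^{\leq d}=\sum_{m \leq d} g^{=m}$. The next claim is the usual decoding argument \cite{KKMO}.

\claim{2} \textit{Let $|g| \leq C$, $d \geq 1$ and $\tau>0$. Call $w$ bad if some coordinate has influence at least $\tau$ on $(M_0g)^{\leq d}(w,\cdot)$. Then the fraction of bad vertices is at most $18\eta d^2C^6/\tau^3$.}

At each $w$, list the coordinates that have influence at least $\tau$ on $(M_0g)^{\leq d}(w,\cdot)$ or at least $\tau/2$ on $g^{\leq d}(w,\cdot)$. Each list has at most $3dC^2/\tau$ elements. Suppose that $w$ is bad because of coordinate $i$. By convexity, the influence of $\rho_e(i)$ on $g^{\leq d}(w',\cdot)$ is at least $\tau$ on average over the edges $e=(w,w')$. It never exceeds $C^2$, so $\rho_e(i)$ is in the list of $w'$ for a fraction at least $\tau/(2C^2)$ of these edges. Now label each vertex by a random element of its list, or arbitrarily if the list is empty. If $\theta$ is the fraction of bad vertices, we get $\eta \geq \theta \cdot \frac{\tau}{2C^2} \cdot \big(\frac{\tau}{3dC^2}\big)^2$, as claimed.

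We say that a real function $\p$ on $\Omega$ is \textit{slow} if
\[
	|\p| \leq C \qquad \text{and} \qquad \E\,(\p(X_1)-\p(X_0))^2 \leq Cp.
\]
Let us express this spectrally. The operator $A$ is diagonal in the basis of characters. In degree $m$, each of its eigenvalues $a$ is a product of $m$ factors $1-p+p\omega$, with $\omega^K=1$ and $\omega \neq 1$. Since $|1-p+p\omega|^2 \leq 1-8p/K^2$, we have
\begin{equation} \label{eig}
	|1-a| \leq 2mp \qquad \text{and} \qquad 1-|a| \geq \frac{\min(mp,1)}{2K^2}.
\end{equation}
The operator $M_0$ is self-adjoint, preserves degrees and commutes with $A$. Hence, in each degree, $A$ and $M$ have a common orthonormal basis of eigenvectors, and the eigenvalues $\nu$ of $M$ lie in $[0,1]$. We have $\E(\p(X_1)-\p(X_0))^2=2\langle \p,\p-P\p\rangle$ and $1-\nu\,\mathrm{Re}\,a \geq \max(1-\nu,1-|a|)$. Every slow function therefore satisfies
\begin{equation} \label{energy}
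	\|\p-M\p\|^2 \leq \langle \p,\p-M\p\rangle \leq \frac{Cp}{2}
	\qquad \text{and} \qquad
	\sum_m \min(m,L)\,\|\p^{=m}\|^2 \leq CK^2.
\end{equation}
Let $\nabla_r g$ denote the random variable $g(X)-g(Y)$, where $Y$ is uniform in $\Omega$ and $X$ is obtained from $Y$ by $r$ clock updates and no move. By (\ref{eig}), for real $g$,
\begin{equation} \label{incr}
	\|\nabla_r g\|^2 = 2\langle g,g-A^rg\rangle \leq 4\sum_m \min(1,mrp)\,\|g^{=m}\|^2.
\end{equation}

\claim{3} \textit{For every slow $\p$, there is $t \in \{t_1,\dots,t_I\}$ such that, for all $1 \leq r \leq 2qtL$,}
\[
	\|A^r\p-\p\| \leq \gamma\sqrt t \qquad \textit{and} \qquad \big\|(|\nabla_r\p|-\gamma)_+\big\| \leq \gamma\sqrt t.
\]

By (\ref{energy}), there is an index $i$ such that $\sum_{d_i<m \leq d_{i+1}} m\|\p^{=m}\|^2 \leq CK^2/I$. Let $d=d_i$, $t=t_i$ and $u=(M\p)^{\leq d}$. We have $rp \leq 2qt$. We apply (\ref{incr}) to $\p-u$, and we treat separately the degrees up to $d$, those in $(d,d_{i+1}]$ and the higher ones. Using (\ref{energy}), we obtain
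\begin{equation} \label{rest}
	\|\nabla_r(\p-u)\|^2 \leq 2Cp+\frac{8qtCK^2}{I}+\frac{4CK^2}{d_{i+1}}
	\leq \frac{8qtCK^2}{I}+\frac{6CK^2}{d_{i+1}} = \frac{\gamma^2t}{4}.
\end{equation}
By (\ref{eig}), $\|A^ru-u\| \leq 2drpC \leq 4dqCt \leq \gamma\sqrt t/2$. Since $\|A^rg-g\| \leq \|\nabla_rg\|$ for every $g$, the first inequality of the claim follows.

For the second one, it is enough by (\ref{rest}) to show that $\E(|\nabla_ru|-\gamma)_+^2 \leq \gamma^2t/4$. The function $\psi(y)=y^4/(\gamma^2+y^2)$ has a bounded third derivative and satisfies
\[
	(|y|-\gamma)_+^2 \leq \psi(y) \leq \min(y^2,q^2y^4).
\]
Fix $w$. Then $\nabla_ru$ is a function of degree at most $d$ of $R$ independent pairs, namely the initial and final values of the clocks. The law of a pair depends only on $K$, $p$ and $r$. Since $u(w,\cdot)$ has norm at most $C$, the computation (\ref{incr}) bounds the squared norm of this function by $8dqC^2t \leq 1$.

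We apply Claim 2 to $g=M_0\p$. If $w$ is not bad, the influences of $\nabla_ru$ are at most $4\tau$ and we use Fact \ref{inv}. If $w$ is bad, we use $\psi(y) \leq y^2$. Averaging over $w$ gives
\[
	\E\,\psi(\nabla_ru) \leq q^2 9^d(8dqC^2t)^2+O(\sqrt\tau)+18\eta d^2C^6/\tau^3,
\]
where the hidden constant depends only on $\eps$. The first term equals $\gamma^2t/8$. We choose first $\tau$ and then $\eta$ so small that the other two terms add up to at most $\gamma^2t/8$, for each of the finitely many possible $i$ and $r$. This proves the claim.

\claim{4} \textit{Let $\p$ be slow, let $t$ be given by Claim 3, and let $b=tL$. Let $f : \Omega \times [L]^R \to \{0,1\}$ have mean $\mu p$, with $\mu \leq C$. Let $\hit$ be the event that $f(X_s,z^s)=1$ for some $0 \leq s<b$. Then}
\[
	\E\left[(1-\one_{\hit})\,e^{\p(X_b)-\p(X_0)}\right] \geq 1-(\mu+\delta)\,t.
\]

We compare the chain with a reversible one in which the clocks are frozen. Let $w_s$ be the vertex at time $s$, and let $\sigma_s$ be the product of the permutations met during the first $s$ steps. We can write $X_s=(w_s,\sigma_s\xi_s)$, where $\xi$ is a stationary process of clock updates that is independent of the edges traversed. Extend $\xi$ to negative times, and draw $U$ uniformly in $[qb]$, independently of everything else. Set
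\[
	y=\xi_{-U}, \qquad Y_s=(w_s,\sigma_sy), \qquad \Delta=\p(Y_b)-\p(Y_0).
\]
Let $\G$ be the $\sigma$-field generated by $y$ and by the edges traversed. As $y$ is uniform whatever the value of $U$, the variable $U$ is independent of $\G$. Given $\G$ and $U$, the position $X_s$ is obtained from $Y_s$ by $U+s$ clock updates, and $z^s$ is uniform and independent of $X_s$. Finally, $Y_0,\dots,Y_b$ is a stationary chain with operator $M$, so it is reversible.

Write $\p(X_b)-\p(X_0)=\Delta+\Theta$, where $\Theta=\Theta_b-\Theta_0$ and $\Theta_s=\p(X_s)-\p(Y_s)$. Since $e^\Theta \geq 1+\Theta$, the expectation in the claim is at least
\begin{equation} \label{three}
	\E\big[(1-\one_{\hit})e^\Delta\big]+\E\big[e^\Delta\Theta\big]-\E\big[\one_{\hit}\,e^\Delta\Theta\big].
\end{equation}
We bound these three terms in turn.
\begin{itemize}
	\item \textit{First term.} Let $\bar f$ be the average of $f$ over $z$, and let $F=\frac{1}{qb}\sum_{r=1}^{(q+1)b}A^r\bar f$. By the union bound,
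	\[
		\Pr(\hit \mid \G) \leq \sum_{s=0}^{b-1}\frac{1}{qb}\sum_{r=1}^{qb}(A^{r+s}\bar f)(Y_s) \leq \Gamma := \sum_{s=0}^{b}F(Y_s).
	\]
	Reversing the sequence $Y_0,\dots,Y_b$ preserves its law, preserves $\Gamma$ and changes $\Delta$ into $-\Delta$. Hence
	\[
		\E\big[(1-\one_{\hit})e^\Delta\big] \geq \E\big[(1-\Gamma)_+e^\Delta\big]=\E\big[(1-\Gamma)_+\cosh\Delta\big] \geq 1-\E\Gamma.
	\]
	Since $b \geq q$, we have $\E\Gamma=(b+1)(1+\gamma)\mu p \leq (1+\gamma)^2\mu t \leq (\mu+3C\gamma)t$.

	\item \textit{Second term.} By stationarity $\E\Theta=0$, so this term equals $\E\big[(e^\Delta-1)\,\E[\Theta \mid \G]\big]$. We have $|e^\Delta-1| \leq e^{2C}|\Delta|$, and (\ref{energy}) gives
	\[
		\|\Delta\|^2=2\langle\p,\p-M^b\p\rangle \leq 2b\,\langle\p,\p-M\p\rangle \leq Ct.
	\]
	Furthermore, $\E[\Theta_s \mid \G]$ is the average over $U$ of $(A^{U+s}\p-\p)(Y_s)$, so its norm is at most $\gamma\sqrt t$ by Claim 3. By the Cauchy--Schwarz inequality, the second term is at least $-2Ce^{2C}\gamma t$.

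	\item \textit{Third term.} Given $U$, the variable $\Theta_s$ is distributed as $\nabla_{U+s}\p$. Moreover, $\Pr(\hit) \leq \mu t \leq Ct$. By Claim 3,
	\[
		\E\big[\one_{\hit}|\Theta_s|\big] \leq \gamma\Pr(\hit)+\sqrt{\Pr(\hit)}\;\big\|(|\Theta_s|-\gamma)_+\big\| \leq 2C\gamma t.
	\]
	The third term is thus at most $4Ce^{2C}\gamma t$ in absolute value.
\end{itemize}
Altogether, (\ref{three}) is at least $1-(\mu+9Ce^{2C}\gamma)t \geq 1-(\mu+\delta)t$.

\claim{5} \textit{In the No case, every set $S$ has $\miss(S) \geq e^{-|S|/k}-\eps$.}

We may assume that $|S|/k \leq \ln(1/\eps)$. Let $f_\ell$ be the indicator of the nodes of $S$ in phase $\ell$, and write its mean as $\mu_\ell p$. By the definition of $k$,
\[
	\sum_\ell \mu_\ell=(1+\beta)\,|S|/k \leq C.
\]
Let $g_\ell(X)$ be $\beta$ plus the probability of avoiding $S$ until the exit, when a round starts in phase $\ell$ at position $X$. In particular, $g_{K'+1}=1+\beta$, and all these functions take values in $[\beta,2]$. Define the killed operator $P_\ell$ by $(P_\ell g)(X_0)=\E[(1-f_\ell(X_0,z^0))\,g(X_1) \mid X_0]$. Conditioning on the first round gives $g_\ell-\beta=p(g_{\ell+1}-\beta)+(1-p)P_\ell(g_\ell-\beta)$, and therefore
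\begin{equation} \label{bellman}
	p\,g_{\ell+1}+(1-p)P_\ell g_\ell \;\leq\; g_\ell \;\leq\; p\,g_{\ell+1}+(1-p)Pg_\ell.
\end{equation}
The upper bound implies $g_\ell-Pg_\ell \leq 2p$, so that $\E(g_\ell(X_1)-g_\ell(X_0))^2=2\langle g_\ell,g_\ell-Pg_\ell\rangle \leq 8p$. The logarithm is $(1/\beta)$-Lipschitz on $[\beta,2]$, hence $\p=\ln g_\ell$ is slow. Take $t$ and $b$ as in Claim 4, and iterate the lower bound of (\ref{bellman}):
\[
	g_\ell \geq \sum_{s=0}^{b-1}p(1-p)^sP_\ell^s\,g_{\ell+1}+(1-p)^bP_\ell^b\,g_\ell.
\]
Following an idea of Donsker and Varadhan \cite{DV}, we divide this inequality by $g_\ell$ and average it over $\Omega$. Let $a=\E\ln g_{\ell+1}-\E\ln g_\ell$. For $s<b$, Jensen's inequality and stationarity give
\[
	\E\,\frac{P_\ell^s\,g_{\ell+1}}{g_\ell} \geq \E\,\frac{g_{\ell+1}(X_s)}{g_\ell(X_0)}-\frac2\beta\Pr(\hit) \geq 1+a-\frac{2C\delta}{\beta}.
\]
Claim 4 says that $\E[P_\ell^b\,g_\ell/g_\ell] \geq 1-(\mu_\ell+\delta)t$. With $\theta=(1-p)^b$, we obtain
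\[
	(1-\theta)\left(a-\frac{2C\delta}{\beta}\right) \leq \theta t\,(\mu_\ell+\delta).
\]
Since $1/\theta \geq 1+bp=1+t$, we have $\theta t \leq 1-\theta$. Thus $a \leq \mu_\ell+\delta(1+2C/\beta)=\mu_\ell+\beta/K'$. We sum over the phases and use Jensen's inequality again:
\[
	\ln(\miss(S)+\beta)=\ln\E g_1 \geq \E\ln g_1 \geq -(1+\beta)|S|/k-\beta.
\]
For $y \geq 0$ we have $e^{-(1+\beta)y-\beta} \geq e^{-y}-\beta(1+y)e^{-y} \geq e^{-y}-\beta$. Hence $\miss(S) \geq e^{-|S|/k}-2\beta$, which concludes the proof of the claim and of the theorem.
\end{proof}

\section{From Walk Interception to Link Building} \label{transfer}

In this section, we show that the second factor of (\ref{greedy}) is necessary up to $c^{o(1)}$. We place many copies of the walk in series. Because the bound of Theorem \ref{wi} is exponential in $|S|$, nothing is gained by spreading the budget unevenly over the copies.

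\begin{thm} \label{lb}
Let $\delta \in (0,1)$ and $B \geq 1$. There is $c_0>0$ such that, for every fixed $c \in (0,c_0]$, it is NP-hard to find $Bk$ backlinks whose PageRank is at least $c^{1-\delta}$ times the optimum for $k$ backlinks. For $c=0$, the same holds with the ratio $2^{-n^{1/3}}$.

In particular, by (\ref{greedy}), the best polynomial time ratio for LB is $c^{1-o(1)}$ as $c \to 0$, unless $\mathrm{P}=\mathrm{NP}$.
\end{thm}

\begin{proof}
We first realize an instance of WI by an unweighted digraph, and then we assemble copies of it.

\step{One stage}
Let $\eps \leq 1/6$ be the inverse of an integer, take an instance from Theorem \ref{wi}, and let $Z$ be a multiple of $D/\eps$. A \textit{stage} has $Z$ \textit{entry} nodes, and it leads to $Z$ \textit{output} nodes that lie outside it. It contains one \textit{gadget} for each node $u$ of the walk. The gadget consists of $u$, a hub and $Z$ relays. The only edge leaving $u$ goes to the hub, and the hub points to all the relays.

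Among the relays, $(1-\eps)Z$ point back to $u$. The other $\eps Z$ are shared among the successors of $u$, in proportion to the transition probabilities. A relay assigned to a node points to that node, and a relay assigned to the exit points to all the outputs. Among the entries, $\eps Z$ point to all the outputs and form a \textit{bypass}. The others are shared in the same way as the relays, according to the initial distribution.

Suppose that the surfer arrives at a uniform entry and does not zap. With probability $\eps$, he takes the bypass. Otherwise, the gadgets that he crosses are distributed as the walk, and each crossing takes $3/\eps$ steps on average. His mean time in the stage is therefore at most $T_1=1+3T/\eps$. The output that he reaches is uniform and independent of his earlier trajectory.

\claim{1} \textit{In the Yes case, there are $k$ backlinks with which the surfer reaches the outputs before $v$ with probability at most $3\eps$.}

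Put backlinks on the set given by Theorem \ref{wi}. If $u$ has a backlink, each visit to $u$ diverts the surfer with probability $1/2$. He gets through its gadget with probability $\sum_{i \geq 1}\eps(1-\eps)^{i-1}2^{-i} \leq \eps$. The bypass and the walks that miss the set contribute at most $\eps$ each.

\claim{2} \textit{In the No case, if $S$ is a set of at most $\eps^2Z$ nodes of the stage, the surfer reaches the outputs without visiting $S$ with probability at least $(1-\eps)e^{-|S|/k}$.}

The set $S$ meets at most $|S|$ gadgets and contains a fraction at most $\eps^2$ of the entries. The probability is thus at least $\eps+(1-\eps)(e^{-|S|/k}-\eps)-\eps^2=(1-\eps)e^{-|S|/k}$.

\step{Stages in series}
Choose $\eps$ so that $\ln\frac{1}{3\eps} \geq 2(B+1)/\delta$. Let $H=2^s$, where $s \geq 1$ and $cH \leq 1$, and let $j=\lceil \ln H/\ln\frac{1}{3\eps}\rceil$. The budget of the LB instance is $jk$, and $Z$ is the least multiple of $D/\eps$ such that $\eps^2Z \geq Bjk$. We use $j$ stages. The target $v$ points to the entries of the first one, and the outputs of each stage are the entries of the next.

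Each output of the last stage is the first node $a_0$ of its own \textit{trap} $a_0,\dots,a_s$. The node $a_0$ points to $a_1$, and each $a_i$ with $i \geq 1$ points to $a_0$ and to $a_{i+1}$, where $a_{s+1}=v$. An attempt to cross a trap lasts at most $3$ steps on average and succeeds with probability $1/H$. Hence a trap holds the surfer for at most $3H$ steps on average, and for at least $H/2$ steps with probability at least $1/2$. Finally, we double the number of nodes by adding \textit{fans}, which point only to $v$. The target is reachable from every node.

In the Yes case, apply Claim 1 in every stage. Without zapping, the mean return time to $v$ is at most
\[
	1+T_1\sum_{i \geq 0}(3\eps)^i+(3\eps)^j \cdot 3H \leq T_2 := 4+2T_1.
\]
If $c>0$, the surfer zaps before returning with probability at most $cT_2$. After each zap, he lands on a fan and then moves to $v$ with probability at least $1/4$. So he needs at most $4/c$ further steps on average. The mean return time is therefore at most $5T_2$, and the optimal PageRank is at least $1/(5T_2)$.

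In the No case, let $S$ be any set of at most $Bjk$ nodes. By Claim 2, a surfer who does not zap crosses all the stages without visiting $S$ with probability at least $(1-\eps)^je^{-Bj} \geq (2e^B)^{-j}$. He then enters a trap that is disjoint from $S$ with probability at least $1/2$, and he stays there for $H/2$ steps with probability at least $1/2$. Independently, there is no zap during the first $H/2$ steps with probability at least $1/2$. The mean return time is thus at least $(2e^B)^{-j}H/16$, and
\[
	\pi(S) \leq 16\,(2e^B)^j/H \leq 32\,e^BH^{-1+\delta/2}.
\]
The ratio between the two cases is at most $C_1H^{-1+\delta/2}$, where $C_1$ depends only on $\delta$ and $B$. Since $\pi(S)$ can be computed in polynomial time, achieving any larger ratio is NP-hard.

If $c>0$, let $H$ be the power of two in $(\frac{1}{2c},\frac1c]$. The ratio is then below $c^{1-\delta}$ when $c$ is small enough. If $c=0$, observe that $j=O(s)$, so that $n \leq s^2N$ for an integer $N$ that is polynomial in the size of the WI instance. Taking $s=N^2$ gives $s \geq n^{2/5}$. The ratio is then at most $C_12^{-s/2}$, which is below $2^{-n^{1/3}}$ for all large instances.
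\end{proof}

\section{Particular cases}

The instances of Theorem \ref{lb} exploit the denominator of (\ref{formula}): a good solution makes the surfer return to $v$ many times before he zaps. When such returns are unlikely, Remark 2 shows that the greedy ratio is close to $1-1/e$. We show that this cannot be improved either.

\begin{thm} \label{noreturn}
For every $\delta>0$, there is $c_0>0$ such that, for every fixed $c \in (0,c_0]$, it is NP-hard to solve LB with ratio $1-1/e+\delta$. This holds even on instances where $Q \leq \delta$ for every solution.
\end{thm}

\begin{proof}
Take a single stage from the proof of Theorem \ref{lb}, with $\eps$ small. Let $c_0=\eps/(1+T_1)$ and $Z \geq k/(c\eps^2)$. The outputs form a complete digraph with no fixed edge leaving it, and $v$ points to all the outputs. We add $N$ \textit{sources} that point to all the entries, where $\eps N$ is at least $k$ plus the number of other nodes.

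A trajectory that starts from a uniform output stays uniform on the outputs. It visits a given set of $k$ nodes before zapping with probability at most $k/(cZ) \leq \eps^2$. In particular, $Q \leq \eps^2$ for every solution.

In the Yes case, Claim 1 of that proof gives $h_u \geq 1-3\eps-c(1+T_1)$ for every source $u$, so $\sum_u h_u \geq (1-4\eps)N$. In the No case, Claim 2 gives $h_u \leq 1-(1-\eps)/e+\eps^2$ for every source without a backlink, so $\sum_u h_u \leq (1-1/e+3\eps)N$. We conclude by (\ref{formula}).
\end{proof}

In practice $c$ is a moderate constant, to which Theorems \ref{lb} and \ref{noreturn} do not apply. The next result covers that case without using Fact \ref{ug}. Like the reduction of Olsen \cite{Olsen}, it starts from independent sets in regular graphs.

\begin{thm} \label{ptas}
For every fixed $c \in (0,1)$, LB has no polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
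\end{thm}

\begin{proof}
There is $\delta \in (0,1)$ such that, given a cubic graph $G$ and an integer $k$, it is NP-hard to decide whether $G$ has an independent set of size $k$ or none of size at least $(1-\delta)k$ \cite{CC}. In the second case, any $k$ vertices span at least $\delta k$ edges.

Let $m=\lceil 18/\delta\rceil$. Orient each edge of $G$ in both directions, and add a complete digraph on $Z$ new nodes with no fixed edge leaving it. The target points to all the new nodes, and each vertex of $G$ points to $m-3$ of them. A backlink from a new node diverts the surfer with probability $1/Z$. Hence $Q \leq 1/(cZ)$, and such backlinks add at most $(|V(G)|+k)/(cZ)$ to $\sum_u h_u$. For a polynomially large $Z$ these effects are negligible. By monotonicity, it then suffices to compare sets $S$ of exactly $k$ vertices of $G$.

Let $\alpha=1-c$ and $a=\alpha/(m+1)$. For each vertex $u$ of $G$,
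\[
	(m+\one_S(u))\,h_u=\alpha\one_S(u)+\alpha\sum_{u' \sim u}h_{u'}.
\]
It follows that $\max_u h_u \leq 2a$, that $h_u \geq a$ on $S$ and that $h_u \leq 6a/m$ outside $S$. Summing the equations over $V(G)$, we get
\[
	(m-3\alpha)\sum_{u \in V(G)}h_u=\alpha k-\sum_{u \in S}h_u=(\alpha-a)k-a\sum_{u \in S}\sum_{u' \sim u}h_{u'}.
\]
The double sum is at most $18ak/m \leq \delta ak$ if $S$ is independent, and at least $2\delta ak$ if $S$ spans at least $\delta k$ edges. The right-hand side, which is at most $k$, thus differs by at least $\delta a^2k$ between the two cases. As $\sum_{u \in V(G)}h_u \geq ak$, the additional term $h_v=1$ in (\ref{formula}) leaves a constant gap.
\end{proof}

Our last case is influence maximization in the \textit{linear threshold model} \cite{KKT}. We only need its version with uniform weights. Each node of a digraph draws an independent uniform threshold in $[0,1]$. A set $S$ of $k$ \textit{seeds} is active at the start. A node that has in-neighbors becomes active as soon as the fraction of them that are active reaches its threshold. One maximizes the expected final number of active nodes. The greedy algorithm achieves the ratio $1-1/e-\delta$ for every $\delta>0$ \cite{KKT}.

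\begin{thm} \label{lt}
For every $\delta>0$, it is NP-hard to achieve the ratio $1-1/e+\delta$ for influence maximization in the linear threshold model on digraphs, even with uniform weights.
\end{thm}

\begin{proof}
We use the live-edge description of \cite{KKT}. Let each node keep one of its incoming edges, if it has any, uniformly and independently. The final active set is then distributed as the set of nodes reachable from $S$. Equivalently, the probability that $u$ becomes active is the probability that the random walk from $u$ in the reversed digraph meets $S$ before it stops or repeats a node.

We describe the reversed digraph, starting from an instance of Theorem \ref{wi}. Each node $u$ of the walk points to $D$ relays of its own, which are shared among its successors in proportion to the transition probabilities. A relay points to the node it is assigned to, and it has no outgoing edge if it is assigned to the exit. We add $Z \geq k/\eps$ entries, with $Z$ a multiple of $D$, and we share them in the same way according to the initial distribution. Finally, we add $N$ sources that point to all the entries, where $\eps N$ is at least $k$ plus the number of other nodes.

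A relay can only be repeated after the node that owns it. In the Yes case, the set of Theorem \ref{wi} therefore activates each source with probability at least $1-2\eps$. In the No case, replacing a seeded relay by its owner cannot decrease the activation probability of a source. So a source that is not a seed becomes active with probability at most $1-1/e+\eps+k/Z$. The optimal influence is thus at least $(1-2\eps)N$ in the first case and at most $(1-1/e+3\eps)N$ in the second. It remains to take $\eps$ small enough.
\end{proof}

\end{document}
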